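\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{result}[thm]{Result}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B^{r,p}}
\newcommand{\cU}{\mathcal U}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{The Optimal Depth of Quantum Circuits for Korobov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, the depth that a quantum circuit needs to approximate the unit ball of the Korobov space $X^{r,p}([0,1]^d)$ within $\epsilon$ in $L^p$, for all integers $r\ge2$ and all $2\le p\le\infty$. The result holds on every connected hardware graph of bounded degree with at least $C\log(1/\epsilon)$ qubits. For $d\ge2$, let $N=\epsilon^{-1/r}\log^{d-2}(1/\epsilon)$, with a further factor $\log^{1/(2r)}(1/\epsilon)$ if $p=\infty$. The optimal depth is of the order of the least $D$ such that $D$ times the number of qubits within distance $D$ of the measured qubit is at least $N$. For $w$ fully connected qubits it is $\Theta(N/w+\log(1/\epsilon))$. The same circuits have the optimal number $\Theta(N)$ of gates and read the input the optimal number $\Theta(\epsilon^{-1/r})$ of times. This improves the bounds of Aftab and Yang for every $p$ and removes their classical pre-processing of the input. We also find the optimal depth of Clifford+$T$ circuits on graphs of bounded degree.
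\end{abstract}
\maketitle

\section{Introduction}

A quantum circuit whose gates depend on a point $x\in[0,1]^d$ computes a function of $x$: the expected value of a measurement of one qubit. Such circuits are the basic models of quantum machine learning, and they can approximate very general functions. Their approximation theory asks how many qubits, layers and gates a given accuracy requires.

Korobov spaces are a natural test for this question, because the dimension affects their classical approximation rates only through logarithms. The powers of the logarithm are therefore an essential part of the answer. Aftab and Yang \cite{AY} approximated functions in $X^{2,p}([0,1]^d)$ by implementing a sparse grid expansion with quantum signal processing and a linear combination of unitaries. For fixed $d$ and $L^p$ error $\epsilon$, their circuits have width $\cO(\log(1/\epsilon))$ and depth
\begin{equation}\label{eq:AY}
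\cO\big(\epsilon^{-\frac12}\log^{\frac{3d-1}{2}}(1/\epsilon)\big)\quad(p\in\{2,\infty\}),
\qquad
\epsilon^{-\frac{p}{2p-1}}\log^{\cO(d)}(1/\epsilon)\quad(2<p<\infty).
\end{equation}
Any two qubits may interact in these circuits, and a pre-processing step, whose cost is not counted, first locates $x$ in the grid. No lower bound is given there.

In this paper we find the optimal depth, with the exact power of the logarithm. We do so for every width from $C\log(1/\epsilon)$ upwards and for every connectivity of bounded degree. The input enters only through the signal operator $W(x_j)$ of quantum signal processing.

\subsection{Summary of Results}
Fix integers $d\ge1$ and $r\ge2$, and let $2\le p\le\infty$. Put
\begin{equation}\label{eq:HN}
\gamma=\begin{cases}d-1,&p<\infty,\\ d-1+\frac1{2r},&p=\infty,\end{cases}
\qquad
H_\epsilon=\epsilon^{-\frac1r}\log^{\gamma}\frac1\epsilon,
\qquad
N_\epsilon=\epsilon^{-\frac1r}\log^{\max\{\gamma-1,0\}}\frac1\epsilon.
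\end{equation}
The qubits are the vertices of a connected graph $G$, and two-qubit gates act along its edges. Let $V_G(D)$ be the number of vertices within distance $D$ of the measured qubit, and define
\begin{equation}\label{eq:tau}
\tau_G(N)=\min\{D\in\mathbb N:\ D\,V_G(D)\ge N\}.
\end{equation}

\begin{result}[Informal version of Theorems \ref{thm:upper} and \ref{thm:lower}]
Let $G$ have bounded degree and at least $C\log(1/\epsilon)$ vertices. Every function in the unit ball of $X^{r,p}([0,1]^d)$ is approximated within $\epsilon$ in $L^p$ by a circuit on $G$ with
\[
\text{depth }\cO(\tau_G(N_\epsilon)),\qquad
\cO(N_\epsilon)\text{ gates},\qquad
\cO(\epsilon^{-1/r})\text{ gates that depend on }x.
\]
Each of the three bounds is optimal. If $d\ge2$ and all gates other than $W(x_j)$ must be Clifford+$T$ gates, the optimal depth is $\Theta(\tau_G(H_\epsilon))$.
\end{result}

\begin{result}[Informal version of Corollary \ref{cor:examples}]
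With $w\ge C\log(1/\epsilon)$ qubits, the optimal depth is
\[
\Theta\Big(\frac{N_\epsilon}{w}+\log\frac1\epsilon\Big)\ \text{ with full connectivity},
\qquad
\Theta\Big(\frac{N_\epsilon}{w}+N_\epsilon^{\frac1{k+1}}\Big)\ \text{ on a $k$-dimensional grid}.
\]
\end{result}

For $r=2$, $d\ge2$ and width of order $\log(1/\epsilon)$, the depths compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
 & upper bound in \cite{AY} & optimal order, attained on a line of qubits\\ \hline
$p=2$ & $\epsilon^{-1/2}\log^{(3d-1)/2}(1/\epsilon)$ & $\epsilon^{-1/2}\log^{d-3}(1/\epsilon)$\\
$2<p<\infty$ & $\epsilon^{-p/(2p-1)}\log^{\cO(d)}(1/\epsilon)$ & $\epsilon^{-1/2}\log^{d-3}(1/\epsilon)$\\
$p=\infty$ & $\epsilon^{-1/2}\log^{(3d-1)/2}(1/\epsilon)$ & $\epsilon^{-1/2}\log^{d-11/4}(1/\epsilon)$
\end{tabular}
\end{center}

\medskip
The upper bound rests on three contributions.
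\begin{enumerate}
\item[(i)] We show that on any graph of bounded degree, $\cO(N)$ freely chosen phase gates can act on a common address register in depth $\cO(\tau_G(N))$.
\item[(ii)] We store $R$ coarsely rounded coefficients in $\cO(R/\log R)$ angles. For $d\geq 2$ the circuit thus has fewer gates than the expansion it evaluates has coefficients.
\item[(iii)] We show that $\cO(H_\epsilon)$ coefficients of this coarse kind, together with much smaller exact tables, describe a Korobov function within $\epsilon$. This includes the uniform norm.
\end{enumerate}

\subsection{Related Works}

\subsubsection{Approximation Theory and Neural Network Literature}
ReLU networks for Korobov and related spaces are studied in \cite{MD,BB,YL,YF}. For the classical theory of mixed smoothness see \cite{DTU}. For $d\ge2$, the quantity $H_\epsilon$ is the order of the metric entropy of the periodic classes, and also of the least dimension of a linear space that approximates them within $\epsilon$. In the uniform norm and for $d\ge3$, this was proved only recently by Malykhin and Temlyakov \cite{MT}, building on the solution of the small ball problem by Bilyk, Neumayer and Ullrich \cite{BNU}. We use entropy estimates only for our lower bounds.

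Our rounding scheme combines two known tools. The first is Kashin's representation \cite{Kashin}, whose use for quantization is due to Lyubarskii and Vershynin \cite{LV}. The second is Maurey's sampling method \cite{Maurey}.

\subsubsection{Quantum Computing Literature}
The closest work is \cite{AY}. It extends the constructions of Yu et al.\ \cite{Yu} for H\"older functions, and it lists higher smoothness, the range $2<p<\infty$ and depth reduction as open directions. Rates for other function classes appear in \cite{GJ,NST,TZS}. For isotropic smoothness, Tang, Zhang and Sun \cite{TZS} match the parameter count of continuous approximation methods, and \cite[Section 10.30.2]{Senge} reports the optimal parameter count up to a logarithmic factor. We know of no earlier matching depth bounds for Korobov spaces.

Diagonal unitaries were parallelized by copying the address register in \cite{Sun}. Yuan, Allcock and Zhang \cite{YAZ} treated paths, grids, trees and expanders, obtaining for instance depth $\cO(2^{n/2}+2^n/m)$ for an $n$-qubit diagonal unitary on a path with $m$ ancillas. Lemma \ref{lem:graph} follows the same copying strategy. Exact synthesis of a linear expansion spends a gate on each coefficient, so it does not go below $H_\epsilon$ gates. To reach $N_\epsilon$ we adapt the detecting matrices of the coin weighing problem, due to Lindstr\"om \cite{Lin}, in the Fourier form given by Bshouty \cite{Bsh}. Randomized rounding of rotation angles was used for a different purpose by Low \cite{Low}. The lower bounds use the standard counting of circuits \cite{Knill} and the fact that circuit outputs are trigonometric polynomials \cite{SSM}.

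\subsection{Organization}
Section \ref{sec:prelim} fixes the model and states the results that we quote. Section \ref{sec:main} constructs the circuits, applies them to Korobov functions and proves the lower bounds. Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are to base $2$, $\ii$ is the imaginary unit, $a_+=\max\{a,0\}$ and $[h]=\{1,\dots,h\}$. The standard basis of $\Z^d$ is $\mathbf e_1,\dots,\mathbf e_d$, and $\mathbf 1=(1,\dots,1)$. We write $1[\cdot]$ for an indicator. Constants, including those in $\cO$, $\Omega$ and $\Theta$, may depend on $d,r,p$ and on a bound $\Delta$ for the degree of $G$. They do not depend on $f$, on $\epsilon$, or otherwise on $G$.

\subsection{Function Theory}

\subsubsection{Function Spaces}
The Korobov space $X^{r,p}([0,1]^d)$ consists of the real functions that vanish on the boundary of the cube and satisfy
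\[
\|f\|_{r,p}:=\max_{\|k\|_\infty\le r}\|D^kf\|_{p}<\infty.
\]
Its unit ball is $\cB$. We use the same norm on the torus $\T^d=(\R/2\pi\Z)^d$, with normalized measure. Let $\mathcal G(x,y)=\min\{x,y\}-xy$. Solving the Dirichlet problem in each variable gives
\begin{equation}\label{eq:green}
f(x)=(-1)^d\int_{[0,1]^d}\prod_{j=1}^d\mathcal G(x_j,y_j)\,D^{(2,\dots,2)}f(y)\,dy,
\qquad f\in X^{r,p}([0,1]^d).
\end{equation}
Since $|\mathcal G|,|\partial_x\mathcal G|\le1$, the ball $\mathcal B^{2,p}$ is also the unit ball of the seminorm $\|D^{(2,\dots,2)}f\|_p$ used in \cite{AY}.

\begin{prop}[{see \cite[(1.1)--(1.5)]{MT}}]\label{prop:entropy}
Let $d\ge2$ and let $\epsilon$ be small. Every $\epsilon$-net in $L^p(\T^d)$ of the set $\{F:\T^d\to\R:\ \|F\|_{r,\infty}\le1\}$ has at least $2^{\Omega(H_\epsilon)}$ elements.
\end{prop}

This is the lower bound $k^{-r}(\log k)^{r\gamma}$ for the $k$-th entropy number of the class $\mathbf W^r_{\infty,\alpha}$ with $\alpha=r\mathbf 1$, which lies in a constant multiple of the set above. It follows from \cite{Bel} if $p<\infty$. For $p=\infty$ it is proved in \cite{Tem} if $d=2$ and in \cite[Theorem 3.1]{MT} if $d\ge3$.

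\subsubsection{Trigonometric Polynomials}
For $s\in\Z_{\ge0}^d$ let
\[
\square_s=\{k\in\Z^d:\ \lfloor2^{s_j-1}\rfloor\le|k_j|<2^{s_j}\text{ for all }j\},
\]
and let $\delta_s$ be the Fourier projection onto $\square_s$. The \emph{level} of $k\in\square_s$ is $m(k)=\|s\|_1$. At most $(m+1)^{d-1}2^m$ frequencies have level $m$. Let $\mathcal V_Q$ be the tensor product de la Vall\'ee Poussin operator. Its multiplier lies in $[0,1]$ and vanishes for $\|k\|_\infty\ge2Q$, and its norm on $L^p$ is at most $3^d$. If $\|F\|_{r,p}=\cO(1)$, then
\begin{gather}
\|F-\mathcal V_QF\|_p=\cO(Q^{-r}),\qquad
\|\delta_sF\|_p=\cO\big((1+\|s\|_1)^d\,2^{-r\|s\|_1}\big),\label{eq:jackson}\\
\sum_k4^{r\,m(k)}|\widehat F(k)|^2=\cO(1).\label{eq:parseval}
\end{gather}
The bounds \eqref{eq:jackson} follow from Jackson's inequality in each variable and the logarithmic bound on the $L^1$ norm of the Dirichlet kernel. The bound \eqref{eq:parseval} is Parseval's identity together with $p\ge2$. We also use Nikol'skii's inequality: if $P$ has degree at most $Q$ in each variable, then $\|P\|_\infty=\cO(Q^{d/q}\|P\|_q)$, uniformly in $q\ge1$. See \cite{DTU} for these tools.

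\subsubsection{Kashin's Representation and Moment Inequalities}
Kashin's theorem (\cite{Kashin}; see \cite[Chapter 6]{Pisier}) gives an absolute constant $K$ and, for every $R$, a real orthogonal $R\times R$ matrix $O$ with $\|a\|_1+\|O^\top a\|_1\ge\sqrt R\|a\|_2/K$ for all $a\in\R^R$. Put $\Gamma=[\,I\ \ O\,]$. Duality, applied to real and imaginary parts, gives the following form.

\begin{prop}\label{prop:kashin}
The real $R\times2R$ matrix $\Gamma$ has entries in $[-1,1]$ and satisfies $\Gamma\Gamma^\top=2I$. Every $c\in\C^R$ can be written as $c=\Gamma\zeta$ with $\|\zeta\|_\infty\le K\|c\|_2/\sqrt R$.
\end{prop}

For complex random variables $X_i$ and $q\ge2$, the inequalities of Bernstein and Azuma give, with absolute constants,
\begin{align}
\Big(\E\Big|\sum_iX_i\Big|^q\Big)^{1/q}&=\cO\Big(\sqrt q\,\Big(\sum_i\E|X_i|^2\Big)^{1/2}+q\max_i\|X_i\|_\infty\Big),\label{eq:bernstein}\\
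\Big(\E\Big|\sum_iX_i\Big|^q\Big)^{1/q}&=\cO\Big(\sqrt q\,\Big(\sum_i\|X_i\|_\infty^2\Big)^{1/2}\Big).\label{eq:azuma}
\end{align}
The first holds for independent centered variables and the second for martingale differences.

\subsection{Quantum Computing}
Let $G$ be a finite connected graph with a distinguished vertex $o$, and place a qubit on each vertex. A \emph{circuit on $G$} is a sequence of layers, each consisting of gates on disjoint sets of qubits. A gate is either a unitary that does not depend on $x$ and acts on one vertex or one edge, or a one-qubit \emph{signal gate}
\[
W(x_j)=e^{\ii\arccos(x_j)\sigma_X},\qquad j\in[d].
\]
The \emph{depth} is the number of layers and the \emph{size} is the number of gates. One-qubit gates count toward both. The \emph{output} of a circuit $\cU$ is
\[
f_{\cU}(x)=\bra0\,\cU(x)^\dagger\,\sigma_Z^{(o)}\,\cU(x)\ket0\in[-1,1].
\]
It is not rescaled. A Korobov function outside the unit ball is first divided by its norm.

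A \emph{phase gate} is $\operatorname{diag}(1,e^{\ii\theta})$. A \emph{Clifford+$T$ circuit} uses only signal gates, the Hadamard gate $\mathsf H$, CNOT, and the phase gate with $\theta=\pi/4$. The NOT, swap, Toffoli and controlled swap gates are exact Clifford+$T$ circuits. We always write
\[
t_j=2\arccos x_j\in[0,\pi],\qquad t=(t_1,\dots,t_d),
\]
so that
\begin{equation}\label{eq:signal}
\mathsf H\,W(x_j)\,\mathsf H=e^{\ii t_j/2}\operatorname{diag}(1,e^{-\ii t_j}).
\end{equation}
Global phases do not affect the output, even if they depend on $x$, and we ignore them.

\subsection{Quantum Algorithms}

\subsubsection{The Hadamard Test}
We need the linear combination of unitaries \cite{CW} only with equal weights. Apply $\mathsf H$ to a control qubit $y_1$ at $o$ and to each qubit of an index register $\iota$. Then apply $\ket{y_1,\iota}\mapsto e^{\ii y_1\Psi(\iota,t)}\ket{y_1,\iota}$, and apply $\mathsf H$ to $y_1$ again. The output of this Hadamard test \cite{CEMM} is
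\begin{equation}\label{eq:hadamard}
\operatorname{Re}\,\E_\iota\,e^{\ii\Psi(\iota,t)},\qquad\iota\text{ uniformly distributed}.
\end{equation}

\subsubsection{Table Lookup and Gate Synthesis}
Let $\mathcal T$ map bit strings to bit strings. The \emph{lookup} $\ket{a,z}\mapsto\ket{a,z\oplus\mathcal T(a)}$ is obtained by conjugating the diagonal unitary with phase
\begin{equation}\label{eq:lookup}
\sum_{\bar a}\sum_i\pi\,\mathcal T_i(\bar a)\,z_i\,1[a=\bar a]
\end{equation}
by Hadamard gates on $z$. Finally, every phase gate is within $\delta$ in operator norm, up to a global phase, of a product of $\cO(\log(1/\delta))$ one-qubit Clifford+$T$ gates \cite{Sel}.

\section{Main Results}\label{sec:main}

Section \ref{sec:graph} implements diagonal unitaries on a graph. Section \ref{sec:packed} uses them to evaluate a class of trigonometric polynomials with few gates. Section \ref{sec:korobov} shows that this class approximates Korobov functions, and Section \ref{sec:lower} proves optimality.

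\subsection{Implementing Diagonal Unitaries on a Graph}\label{sec:graph}
Let $L=2^\ell\ge4$, and consider a register $y\in\{0,1\}^L$. A \emph{monomial} is a function $a(y)=\prod_{i}a_i(y_i)$ with $a_i:\{0,1\}\to\{0,1,-1\}$. A \emph{task} is a diagonal unitary $\ket y\mapsto e^{\ii\Phi(y)}\ket y$ of one of three kinds.
\begin{enumerate}
\item[(i)] A \emph{simple task} has $\Phi(y)=a(y)\theta$, where $a$ is a monomial and $\theta\in\R$.
\item[(ii)] A \emph{table task} has $\Phi(y)=a(y)\theta(y',y'')$. Here $y'$ and $y''$ are disjoint groups of $\ell$ bits of $y$, and $\theta$ is an arbitrary real table with $L^2$ entries.
\item[(iii)] A \emph{signal task} has $\Phi(y)=-\mu y_it_j$ for an integer $1\le\mu\le L^2$.
\end{enumerate}

\begin{lem}\label{lem:graph}
There is an absolute constant $C_0$ with the following property. Let $N$ be large and $L=\Theta(\log N)$. Let $G$ have degree at most $\Delta$ and at least $C_0L$ vertices, and put $\tau=\tau_G(N)$. Then $y$ can be placed in $G$, with $y_1$ at $o$, so that every product of $\cO(N/L^2)$ tasks has a circuit of depth $\cO(\tau)$ and size $\cO(N)$. All other qubits start and end in $\ket0$.

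The circuit consists of Clifford+$T$ gates, $\mu$ signal gates for each signal task, and phase gates. The numbers $\theta$ enter only as the angles $\pm\theta$ of these phase gates. Each simple task uses two phase gates, and the bounds persist if each of these is replaced by $\cO(L)$ one-qubit gates.
\end{lem}

\begin{proof}
We divide a ball around $o$ into clusters of $\Theta(L)$ qubits and send $y$ to every cluster. Each cluster then performs one task every $\cO(L)$ layers.

\emph{Step 1: Clusters.} From $N\le\tau(\Delta+1)^\tau$ we get $L=\cO(\tau)$. Since $V_G(D)\ge L$ for $D\ge L$, we also have $\tau\le\max\{L,\lceil N/L\rceil\}=\cO(N/L)$. Hence
\[
\nu:=\max\Big\{1,\Big\lfloor\frac N{C_0L\tau}\Big\rfloor\Big\}=\Theta\Big(\frac N{L\tau}\Big).
\]
As $V_G(\tau)\ge N/\tau$, breadth-first search gives a subtree of $G$ rooted at $o$ with exactly $C_0L\nu$ vertices and height at most $\max\{\tau,C_0L\}=\cO(\tau)$. We use only this tree. It has $\cO(N/\tau)$ vertices, so the size bound will follow from the depth bound.

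The vertices of a rooted tree can be listed so that consecutive vertices are at distance at most $3$, the list starts at the root, and it ends at a child of the root if there is one \cite{Sek}. Indeed, by induction, list the root and then the reversed lists of its subtrees. Cut this list into consecutive \emph{sites} of $C_0$ qubits, and cut the list of sites into $\nu$ consecutive \emph{clusters} of $L$ sites. A \emph{track} of a cluster consists of the $j$-th qubit of each of its sites, for a fixed $j$. We use a bounded number of tracks, and $C_0$ is this number. The register $y$ occupies the first track of the first cluster.

Call a set of disjoint gates a \emph{local step} if each is a one-qubit gate, or is a CNOT, swap, Toffoli or controlled swap gate on qubits at distance $\cO(1)$ in the tree. Each such gate can be carried out in depth $\cO(1)$ inside a ball of bounded radius, by swapping qubits along paths and back. Each ball meets $\cO(1)$ others because the degree is bounded. A greedy coloring of the balls therefore shows that a local step has depth $\cO(1)$ on $G$. From now on we count local steps.

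\emph{Step 2: Distributing the register.} Join two sites if they contain adjacent vertices of the tree. The resulting graph has bounded degree, and every site is within distance $\cO(\tau)$ of the first one. Take a breadth-first tree of this graph from the first site, and keep only the paths that lead to the first sites of the clusters. Represent each remaining site by one reserved qubit. At the first site of each cluster, attach an empty track of that cluster as a pendant path. Above the root, attach the track holding $y$ as a path, so that $y_i$ is at depth $L-i$. We obtain a rooted tree of qubits of bounded degree and height $\cO(\tau)$. Its adjacent qubits are at distance $\cO(1)$ in the original tree, and its leaves are the ends of the pendant paths.

To \emph{push} a bit from a node whose children hold $0$, apply a CNOT from the node to each child and then a CNOT from one child to the node. This copies the bit to the children and clears the node. In each round $j\ge i$, push all copies of $y_i$, except those that have reached position $L+1-i$ of a pendant path. At the start of round $j$ the moving copies of $y_i$ are at depth $L-2i+j$. Consecutive moving bits are thus two levels apart, and earlier bits stop further down. So every push finds empty children, and the pushes of a round are disjoint. After $\cO(\tau+L)=\cO(\tau)$ rounds each cluster holds a copy of $y$. The inverse circuit collects the copies again.

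\emph{Step 3: One task in $\cO(L)$ local steps.} A cluster computes the partial products of $a(y)$ from site to site, with two qubits per site. This yields the flags $1[a(y)=1]$ and $1[a(y)=-1]$, which it copies to all its sites. For a simple task, it applies phase gates with angles $\theta$ and $-\theta$ to one pair of flags and uncomputes. Replacing these two gates by $\cO(L)$ gates adds $\cO(L)$ steps.

For a table task, the cluster also moves $y'$ and $y''$ to its first $2\ell$ sites. Odd--even transposition sorting does this in $\cO(L)$ steps. It then writes $y'$ in unary on an empty track, as follows. Put a $1$ on the first site. For $\lambda=0,\dots,\ell-1$:
\begin{enumerate}
\item[(a)] copy the digit of $y'$ of weight $2^\lambda$ to the first $2^\lambda$ sites;
\item[(b)] controlled on these copies, swap the track with an empty spare track on these sites, and then erase the copies;
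\item[(c)] shift the spare track by $2^\lambda$ sites, and swap the two tracks on the sites $2^\lambda+1,\dots,2^{\lambda+1}$.
\end{enumerate}
This advances the $1$ by $2^\lambda$ sites exactly when the digit is $1$, and it leaves the spare track empty. A shift by one site takes two steps, with the help of another empty track. The total is $\sum_\lambda\cO(2^\lambda+\ell)=\cO(L)$ steps. Write $y''$ in unary on a second track in the same way.

Now rotate the second track $L$ times along the cycle of sites $1,3,\dots,L-1,L,L-2,\dots,2$. Each rotation takes $\cO(1)$ steps. For each pair $(j',j'')$, the bits $1[y'=j']$ and $1[y''=j'']$ share a site exactly once. At that moment, compute their product with each of the two flags, apply phase gates with angles $\pm\theta(j',j'')$ to the two products, and erase the products. The total phase is $a(y)\theta(y',y'')$. Finally, uncompute the tracks and flags.

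For a signal task, the cluster copies $y_i$ to all $L$ sites. It applies \eqref{eq:signal} a total of $\mu$ times, at most $L$ times to each copy, and erases the copies.

\emph{Step 4: Counting.} Share the tasks evenly among the clusters. Each receives $\cO(1+N/(L^2\nu))=\cO(\tau/L)$ tasks and finishes them in $\cO(\tau)$ steps. All copies of $y$ agree on each basis state, so the phases add. Undoing Step 2 completes the circuit.
\end{proof}

\subsection{Implementing Packed Polynomials}\label{sec:packed}
Let $n$ be a large integer, and put
\[
R=2^{\lfloor n/(20d)\rfloor}.
\]
We first describe the coarse coefficients that the circuit stores.

\begin{defn}
A \emph{triangular code} is a family of vectors $\xi(\varkappa)\in\C^{2R}$, indexed by $\varkappa\in\{0,1,2,3\}^{2R}$, of the form
\[
\xi_v(\varkappa)=\ii^{\varkappa_v}\,\omega_v(\varkappa_1,\dots,\varkappa_{v-1}),\qquad|\omega_v|=1,\quad v\in[2R].
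\]
\end{defn}

The entries of a codeword can thus be chosen one after another, each among the four vertices of a square inscribed in the unit circle. The simplest example is $\mathcal C_0=\{\pm1,\pm\ii\}^{2R}$. The next lemma, a variant modulo $2\pi$ of the constructions in \cite{Lin,Bsh}, gives a code whose words are described by far fewer than $2R$ angles.

\begin{lem}\label{lem:code}
There are an integer $h$ with $2^h=\cO(R/\log R)$, sets $A_v,A_v'\subseteq[h]$ for $v\in[2R]$, and a triangular code $\mathcal C_1$ such that every $\xi\in\mathcal C_1$ has the form
\begin{equation}\label{eq:code}
\xi_v=\exp\Big(\ii\sum_{E\subseteq[h]}a_v(E)\,\theta(E)\Big),
\qquad a_v(E)=(-1)^{|A_v\cap E|}\,1[A_v'\cap E=\emptyset],
\end{equation}
for some real numbers $\theta(E)$.
\end{lem}

\begin{proof}
Let $h$ be the least integer with $h2^h\ge8R$. Then $2^h=\cO(R/\log R)$. Consider the pairs $(A,j)$ with $A\subseteq[h]$ and $j$ an integer, $0\le j\le|A|/2$. There are at least $\sum_A|A|/2=h2^h/4\ge2R$ of them. Order the sets $A$ by nondecreasing size, and order the pairs with the same $A$ by increasing $j$. Let $(A_v,j_v)$ be the $v$-th pair, and let $A_v'$ consist of the $2j_v$ smallest elements of $A_v$. Put
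\[
\eta_v(E)=\frac\pi2\,4^{j_v}\,2^{-h}\,(-1)^{|A_v\cap E|}.
\]
We compute $\langle a_v,\eta_{v'}\rangle=\sum_Ea_v(E)\eta_{v'}(E)$ for $v\le v'$.

If $A_v\ne A_{v'}$, then $|A_v|\le|A_{v'}|$ shows that $A_{v'}\setminus A_v$ has an element. Adding this element to $E$, or removing it, changes the sign of the summand. So the sum is $0$. If $A_v=A_{v'}$, the signs cancel and the sum is $\frac\pi24^{j_{v'}-j_v}$. This equals $\pi/2$ for $v=v'$ and is a multiple of $2\pi$ for $v<v'$.

Therefore, with $\theta=\sum_{v'}\varkappa_{v'}\eta_{v'}$, formula \eqref{eq:code} gives
\[
\xi_v=\ii^{\varkappa_v}\exp\Big(\ii\sum_{v'<v}\varkappa_{v'}\langle a_v,\eta_{v'}\rangle\Big).
\]
These vectors form a triangular code.
\end{proof}

For each power of two $M\le R$, fix an identification of $\{0,\dots,RM-1\}$ with the finite field $\mathbb F_{RM}$. A \emph{pattern} is a map
\[
\kappa:\{0,\dots,R-1\}\to\Z^d,\qquad\kappa(b)=(\alpha b+\beta)\,\mathbf e_j,
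\]
where $j\in[d]$ and $\alpha,\beta\in\mathbb F_{RM}$ for some such $M$. Here $\alpha b+\beta$ is computed in the field and then read as an integer. There are at most $2dR^4$ patterns, and $b\mapsto b\,\mathbf e_j$ is one of them. We index the rows of the matrix $\Gamma$ of Proposition \ref{prop:kashin} by $b\in\{0,\dots,R-1\}$.

\begin{defn}
Let $Q$ be an integer with $R^2\le Q\le2^n$, and let $U=\Theta(n^{d-1}2^n/R)$ be a power of two. A \emph{packed polynomial} over a triangular code $\mathcal C$ is a function
\begin{equation}\label{eq:packed}
P(t)=\sum_{k\in\Lambda}c_ke^{\ii k\cdot t}
+\sum_{u=1}^U\rho_u\sum_{b=0}^{R-1}\sum_{v=1}^{2R}\Gamma_{b,v}\,\xi_{u,v}\,e^{\ii(k_u+\kappa_u(b))\cdot t}
\end{equation}
with the following properties:
\begin{enumerate}
\item[(i)] $|\Lambda|\le2^{3n/4}$ and $\sum_{k\in\Lambda}|c_k|\le2/5$;
\item[(ii)] $0\le\rho_u\le(4UR^2)^{-1}$, each $\kappa_u$ is a pattern, and each vector $(\xi_{u,v})_v$ lies in $\mathcal C$;
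\item[(iii)] all $k\in\Lambda$ and all $k_u$ lie in $\Z^d\cap[-3Q,3Q]^d$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:circuit}
Let $G$ have degree at most $\Delta$ and at least $Cn$ vertices, for a large constant $C$. Let $P$ be a packed polynomial over $\mathcal C$.
\begin{enumerate}
\item[(i)] If $\mathcal C=\mathcal C_1$, put $N=Q+n^{d-2}2^n$. There is a circuit on $G$ with output $\operatorname{Re}P(t)$, depth $\cO(\tau_G(N))$, size $\cO(N)$ and $\cO(Q)$ signal gates. For given $n,Q,U$, only the angles of its phase gates depend on $P$.
\item[(ii)] If $\mathcal C=\mathcal C_0$, put $N=n^{d-1}2^n$. There is a Clifford+$T$ circuit with the same three bounds whose output is uniformly within $2^{-rn}$ of $\operatorname{Re}P(t)$.
\end{enumerate}
\end{prop}

\begin{proof}
We first write $P$ as an average of numbers of modulus one. Let $Z$ be the least power of two with $Z\ge10\cdot2^{3n/4}$. The number $2Zc_k$ is a sum of $2\lceil Z|c_k|\rceil$ numbers of modulus one. In total this takes at most $\frac45Z+2|\Lambda|\le Z$ numbers. Adding pairs that cancel, we obtain
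\[
\sum_{k\in\Lambda}c_ke^{\ii k\cdot t}=\frac1{2Z}\sum_{z=1}^Ze^{\ii(\phi_z+k_z'\cdot t)},\qquad k_z'\in\Lambda\cup\{0\}.
\]
Choose angles with $\cos\phi_u'=4UR^2\rho_u$ and $\cos\phi_{b,v}''=\Gamma_{b,v}$. Let the index $\iota$ consist of three bits $y_2,y_3,y_4$ and the binary forms of $z,u,b,v$. Put
\begin{align*}
\Psi(\iota,t)={}&(1-y_2)\big(\phi_z+k_z'\cdot t\big)\\
&+y_2\Big((-1)^{y_3}\phi_u'+(-1)^{y_4}\phi_{b,v}''+\arg\xi_{u,v}+(k_u+\kappa_u(b))\cdot t\Big).
\end{align*}
Averaging over $y_3$ and $y_4$ produces the two cosines, and there are $2UR^2$ triples $(u,b,v)$. Hence $\E_\iota e^{\ii\Psi}=P(t)$. By \eqref{eq:hadamard}, it remains to apply the phase $y_1\Psi$.

Let the register $y$ consist of $y_1$, $\iota$ and the $\cO(n)$ output bits of the lookups below. Pad it to a length $L=\Theta(n)$ that is a power of two. We use $\cO(1)$ layers of Hadamard gates and $\cO(1)$ products of $\cO(N/L^2)$ tasks each, so that Lemma \ref{lem:graph} gives the stated bounds.

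\emph{Small tables.} Look up the name of the pattern $\kappa_u$ from $u$. In case (i), look up the indicator vectors of $A_v$ and $A_v'$ from $v$. Then look up the binary forms of
\begin{equation}\label{eq:three}
3Q\mathbf 1-y_1(1-y_2)k_z',\qquad3Q\mathbf 1-y_1y_2k_u,\qquad3Q\mathbf 1-y_1y_2\kappa_u(b).
\end{equation}
The last table is indexed by $y_1,y_2,b$ and the name of the pattern. Next apply the three terms of $y_1\Psi$ that contain $\phi,\phi',\phi''$, each as a table of phases indexed by the bits on which it depends. Every table so far has
\[
\cO(Z+U+R^5)=\cO(2^n/\sqrt R)
\]
rows. By \eqref{eq:lookup}, a row takes at most $L$ simple tasks. As $R$ grows exponentially with $n$ and $N\ge2^n/n$, the number of tasks is $\cO(L2^n/\sqrt R)=\cO(N/L^2)$.

\emph{The input.} The entries of the vectors \eqref{eq:three} lie in $[0,6Q]$. For each binary digit $y_i$ of weight $2^\lambda$ in a $j$-th entry, apply the phase $-2^\lambda y_it_j$. Up to a global phase, this gives the terms of $y_1\Psi$ that contain $t$. It takes $\cO(Q)$ signal gates in $\cO(Q/L^2+L)=\cO(N/L^2)$ signal tasks.

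\emph{The codewords in case (i).} Let $\theta_u(E)$ be the angles of the $u$-th codeword in \eqref{eq:code}. Write $u=(u_1,u_2)$, where $u_2$ consists of $2\log L$ bits. Modulo $2\pi$,
\[
y_1y_2\arg\xi_{u,v}=\sum_{E\subseteq[h]}\ \sum_{\bar u_1}\Big(y_1y_2\,a_v(E)\,1[u_1=\bar u_1]\Big)\,\theta_{(\bar u_1,u_2)}(E).
\]
The expression in parentheses is a monomial, because the indicator vectors of $A_v$ and $A_v'$ are in the register. Each summand is therefore one table task, and their number is
\[
\frac{2^hU}{L^2}=\cO\Big(\frac{UR}{nL^2}\Big)=\cO\Big(\frac{n^{d-2}2^n}{L^2}\Big).
\]
Undoing the lookups proves (i).

\emph{The codewords in case (ii).} Now $\arg\xi_{u,v}$ is a table with $2UR$ entries in $\frac\pi2\Z$. We split it into $2UR/L^2=\cO(N/L^2)$ table tasks, whose phase gates are Clifford gates, and then undo the lookups. All other phase gates belong to simple tasks, and there are $2^{\cO(n)}$ of them. Replace each by $\cO(n)=\cO(L)$ Clifford+$T$ gates, so that the errors in operator norm add up to at most $2^{-rn-1}$. The output changes by at most $2^{-rn}$.
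\end{proof}

\subsection{Approximating Korobov Functions}\label{sec:korobov}

\subsubsection{Periodic Extension}
The bound $2/5$ in the next lemma is what allows the circuit to output $f$ itself rather than a multiple of it.

\begin{lem}\label{lem:extension}
For every $f\in\cB$ there is a real function $F$ on $\T^d$ such that $F(t)=f(x)$ for $t\in[0,\pi]^d$, $\|F\|_{r,p}=\cO(1)$, and $\sum_k|\widehat F(k)|\le2/5$.
\end{lem}

\begin{proof}
We use the classical extension by reflections. Choose $\lambda_1,\dots,\lambda_r$ with $\sum_i\lambda_i(-i)^l=1$ for $0\le l<r$. Let $\chi$ be smooth on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$, and let $0<\delta\le\pi/(2r)$. For a function $\varphi$ on $[0,1]$ put $g(t)=\varphi(\cos(t/2))$. Define $\mathcal E\varphi=g$ on $[0,\pi]$,
\[
\mathcal E\varphi(-s)=\chi(s/\delta)\sum_{i=1}^r\lambda_i\,g(is),\qquad
\mathcal E\varphi(\pi+s)=\chi(s/\delta)\sum_{i=1}^r\lambda_i\,g(\pi-is)\qquad(0<s\le\delta),
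\]
and $\mathcal E\varphi=0$ on the rest of the circle.

The operator $\mathcal E$ is bounded from $W^{r,p}([0,1])$ to $W^{r,p}(\T)$. Indeed, the derivatives of $\varphi$ of order less than $r$ are bounded by the Sobolev embedding. The derivative $\varphi^{(r)}$ enters $g^{(r)}$ with the factor $(-\frac12\sin(t/2))^r$, which absorbs the Jacobian in $|dx|=\frac12\sin(t/2)\,dt$. The choice of the $\lambda_i$ matches the derivatives of order less than $r$ at $0$ and $\pi$. Let $F$ be obtained by applying $\mathcal E$ to $f$ in each variable. Since $\mathcal E$ commutes with differentiation in the other variables, $\|F\|_{r,p}=\cO(1)$ for fixed $\delta$.

Now let $\psi=\mathcal E\mathcal G(\cdot,y)$ for $y\in[0,1]$. The function $\mathcal G(\cdot,y)$ is $1$-Lipschitz, vanishes at $0$ and $1$, and is at most $1/4$. Also $\int_0^1|\partial_x\mathcal G|^2dx=y(1-y)\le1/4$. Outside $[0,\pi]$, the function $\psi$ is supported on two intervals of length $\delta$, where $\psi=\cO(\delta)$ and $\psi'=\cO(1)$ uniformly in $\delta$ and $y$. Using $|dx/dt|\le1/2$, we get
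\[
|\widehat\psi(0)|\le\frac18+\cO(\delta),\qquad\|\psi'\|_2^2\le\frac1{16\pi}+\cO(\delta).
\]
By the Cauchy--Schwarz inequality,
\[
\sum_k|\widehat\psi(k)|\le|\widehat\psi(0)|+\frac\pi{\sqrt3}\|\psi'\|_2\le\frac18+\sqrt{\frac\pi{48}}+\cO(\delta).
\]
Since $1/8+\sqrt{\pi/48}<0.39$, we can fix $\delta$ so that this is at most $2/5$. Applying $\mathcal E$ under the integral in \eqref{eq:green} gives $\sum_k|\widehat F(k)|\le(2/5)^d\|D^{(2,\dots,2)}f\|_1\le2/5$.
\end{proof}

\subsubsection{Approximation by Packed Polynomials}
Put
\begin{equation}\label{eq:qQ}
q=\begin{cases}p,&p<\infty,\\ n,&p=\infty,\end{cases}
\qquad Q=\big\lceil2^nq^{-1/(2r)}\big\rceil.
\end{equation}
For large $n$ we have $q\le n$ and $R^2\le Q\le2^n$.

\begin{prop}\label{prop:packing}
Let $F$ be as in Lemma \ref{lem:extension}, let $n$ be large, and let $\mathcal C$ be any triangular code. There is a packed polynomial $P$ over $\mathcal C$, with $U$ independent of $F$, such that
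\[
\|F-P\|_p=\cO(\sqrt q\,2^{-rn}).
\]
\end{prop}

\begin{proof}
We keep a few coefficients exactly, sample those above level $n$, and round the result without bias.

\emph{Step 1: Truncation.} Let $F^*=\sum_kc_ke^{\ii k\cdot t}$ be the part of $\mathcal V_QF$ with levels at most $n+d\log n$. By \eqref{eq:jackson} and $r\ge2$,
\begin{equation}\label{eq:trunc}
\|F-F^*\|_p=\cO\Big(Q^{-r}+\sum_{m>n+d\log n}m^{2d-1}2^{-rm}\Big)=\cO(\sqrt q\,2^{-rn}).
\end{equation}
We have $|c_k|\le|\widehat F(k)|$, and $c_k=0$ for $\|k\|_\infty\ge2Q$. Let $\Lambda$ consist of those $k$ with $c_k\neq0$ for which $m(k)\le2n/3$ or $|c_k|>2^{-rm(k)-n/3}$. By \eqref{eq:parseval}, $|\Lambda|=\cO(n^{d-1}2^{2n/3})$, which is at most $2^{3n/4}$ for large $n$. These terms form the first sum in \eqref{eq:packed}. Put $c_k'=c_k1[k\notin\Lambda]$.

For $2n/3<m\le n+d\log n$ let
\[
M_m=2^{\lceil\frac32(m-n)_+\rceil}.
\]
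Then $M_m\le2n^{3d/2}\le R$. For $k$ of level $m$, the bound $|c_k'|\le2^{-rm-n/3}$ gives
\begin{equation}\label{eq:small}
M_m|c_k'|\le2\cdot2^{-r\min\{m,n\}-n/3}\le2\cdot2^{-5n/3}.
\end{equation}
Every box $\square_s$ of such a level $m$ has a direction $j$ with $s_j>2n/(3d)$, and hence $2^{s_j-1}\ge R^2\ge RM_m$. We can therefore partition the box into segments
\[
B=\{k_B+i\,\mathbf e_j:\ 0\le i<RM_m\}.
\]
Write $m(B)$ for the level of $B$. Discard the segments on which $c'$ vanishes. The others satisfy $\|k_B\|_\infty\le2Q+R^2\le3Q$.

\emph{Step 2: Sampling.} We assign a pattern $\kappa_B$ to each segment $B$, of level $m$ and direction $j$. If $m\le n$, let $\kappa_B(b)=b\,\mathbf e_j$. If $m>n$, let $\kappa_B(b)=(\alpha b+\beta)\mathbf e_j$, where $\alpha,\beta\in\mathbb F_{RM_m}$ are uniform and all choices are independent. Define $\tilde c_B\in\C^R$ and $Y_B$ by
\[
\tilde c_{B,b}=M_m\,c'_{k_B+\kappa_B(b)},\qquad Y_B(t)=\sum_{b=0}^{R-1}\tilde c_{B,b}\,e^{\ii(k_B+\kappa_B(b))\cdot t}.
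\]
If $m\le n$, then $Y_B=\sum_{k\in B}c_k'e^{\ii k\cdot t}$. If $m>n$, the points $k_B+\kappa_B(b)$ are uniform in $B$ and pairwise independent. In that case
\[
\E Y_B(t)=\sum_{k\in B}c_k'e^{\ii k\cdot t},\qquad
\E|Y_B(t)-\E Y_B(t)|^2\le\E\|\tilde c_B\|_2^2=M_m\sum_{k\in B}|c_k'|^2.
\]
By \eqref{eq:parseval}, the last quantity sums to $\cO(4^{-rn})$ over the segments of level greater than $n$. By \eqref{eq:small}, these segments satisfy $|Y_B(t)|\le2R\,2^{-rn-n/3}\le2^{-rn}/n$.

Apply \eqref{eq:bernstein} for each $t$ and integrate over $t$. This gives $\E\|\sum_B(Y_B-\E Y_B)\|_q=\cO(\sqrt q\,2^{-rn})$. By Markov's inequality, we can fix the patterns so that both
\begin{gather}
\Big\|\sum_kc_k'e^{\ii k\cdot t}-\sum_BY_B\Big\|_q=\cO(\sqrt q\,2^{-rn}),\label{eq:sample}\\
\sum_B4^{-r(n-m(B))_+}\|\tilde c_B\|_2^2=\cO(4^{-rn}).\label{eq:energy}
\end{gather}
The segments of level at most $n$ are included in \eqref{eq:energy} by \eqref{eq:parseval}.

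\emph{Step 3: Rounding.} Let $\zeta\in\C^{2R}$ with $\|\zeta\|_\infty\le\sigma$. We can round $\zeta$ to a codeword in two ways, each time choosing the entries in order.
\begin{enumerate}
\item[(a)] Choose $\xi_v$ within angle $\pi/4$ of $\zeta_v$. Then
\[
|\zeta_v-\sigma\xi_v/\sqrt2|^2\le|\zeta_v|^2-\sigma|\zeta_v|+\sigma^2/2\le\sigma^2/2.
\]
\item[(b)] A square inscribed in the unit circle contains the disc of radius $1/\sqrt2$. So, whatever the earlier choices, we can choose $\xi_v$ at random in such a way that $\sqrt2\sigma\xi_v$ has conditional mean $\zeta_v$. The entries of $\zeta-\sqrt2\sigma\xi$ are then martingale differences bounded by $3\sigma$.
\end{enumerate}
By Proposition \ref{prop:kashin}, write $\tilde c_B=\Gamma\zeta_B$ with $\|\zeta_B\|_\infty\le\sigma_B:=K\|\tilde c_B\|_2/\sqrt R$. Apply (a) to $\zeta_B$ and its successive remainders, $2r(n-m(B))_+$ times in all. The last remainder is bounded by $\sigma_B'=2^{-r(n-m(B))_+}\sigma_B$. Apply (b) to it, independently for different segments.

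Each codeword chosen in this way gives one index $u$ in \eqref{eq:packed}. We set $k_u=k_B$ and $\kappa_u=\kappa_B$, and $\rho_u$ is the factor that multiplies the codeword. Let $P_1$ be the resulting second sum in \eqref{eq:packed}, and let $X_{B,v}$ be the martingale differences from (b). Then
\[
\sum_BY_B(t)-P_1(t)=\sum_B\sum_{v=1}^{2R}X_{B,v}\,g_{B,v}(t),
\qquad g_{B,v}(t)=\sum_b\Gamma_{b,v}\,e^{\ii(k_B+\kappa_B(b))\cdot t}.
\]
Since $\Gamma\Gamma^\top=2I$, we have $\sum_v|g_{B,v}(t)|^2=2R$ for every $t$. By \eqref{eq:energy},
\[
\sum_{B,v}(3\sigma_B')^2|g_{B,v}(t)|^2=18K^2\sum_B4^{-r(n-m(B))_+}\|\tilde c_B\|_2^2=\cO(4^{-rn}).
\]
Apply \eqref{eq:azuma} and integrate over $t$. For some choice of the codewords,
\begin{equation}\label{eq:round}
\Big\|\sum_BY_B-P_1\Big\|_q=\cO(\sqrt q\,2^{-rn}).
\end{equation}

\emph{Step 4: Counting.} The number of codewords is at most
\[
\sum_m\big(2r(n-m)_++1\big)\frac{(m+1)^{d-1}2^m}{RM_m}=\cO\Big(\frac{n^{d-1}2^n}R\Big),
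\]
because $2^m/M_m\le2^n2^{-|m-n|/2}$. Add terms with $\rho_u=0$ to reach a power of two $U=\Theta(n^{d-1}2^n/R)$ that does not depend on $F$. By \eqref{eq:small},
\[
\rho_u\le\sqrt2\,\sigma_B\le\sqrt2K\|\tilde c_B\|_\infty=\cO(2^{-5n/3}).
\]
Hence $4UR^2\rho_u=\cO(n^{d-1}R\,2^{-2n/3})$, which is at most $1$ for large $n$. So $P=\sum_{k\in\Lambda}c_ke^{\ii k\cdot t}+P_1$ is a packed polynomial.

By \eqref{eq:sample} and \eqref{eq:round}, $\|F^*-P\|_q=\cO(\sqrt q\,2^{-rn})$. If $p=\infty$, then $q=n$ and $F^*-P$ has degree at most $4Q\le2^{n+2}$, so Nikol'skii's inequality gives the same bound in $L^\infty$. Together with \eqref{eq:trunc}, this proves the proposition.
\end{proof}

\subsubsection{Approximation Rates}
Recall $H_\epsilon$, $N_\epsilon$ and $\tau_G$ from \eqref{eq:HN} and \eqref{eq:tau}.

\begin{thm}\label{thm:upper}
Let $d\ge1$, $r\ge2$ and $\Delta\ge2$ be integers, and let $2\le p\le\infty$. There are $C,\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$, and let $G$ be a connected graph of degree at most $\Delta$ with at least $C\log(1/\epsilon)$ vertices. For every $f\in\cB$, the bound
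\[
\|f-f_{\cU}\|_{L^p([0,1]^d)}\le\epsilon
\]
is attained by each of the following:
\begin{enumerate}
\item[(i)] a circuit on $G$ with depth $\cO(\tau_G(N_\epsilon))$, size $\cO(N_\epsilon)$ and $\cO(\epsilon^{-1/r})$ signal gates, in which only the angles of the phase gates depend on $f$;
\item[(ii)] a Clifford+$T$ circuit on $G$ with depth $\cO(\tau_G(H_\epsilon))$, size $\cO(H_\epsilon)$ and $\cO(\epsilon^{-1/r})$ signal gates.
\end{enumerate}
\end{thm}

\begin{proof}
Take $F$ from Lemma \ref{lem:extension} and $P$ from Proposition \ref{prop:packing}, over $\mathcal C_1$ for (i) and over $\mathcal C_0$ for (ii). Let $\cU$ be the circuit of Proposition \ref{prop:circuit}. Since $F$ is real and $|dx_j/dt_j|\le1/2$, we have $\|f-f_{\cU}\|_p\le C_1\sqrt q\,2^{-rn}$ for a constant $C_1$. Let $n$ be the least positive integer for which the right side is at most $\epsilon$. It is large if $\epsilon_0$ is small. Then $\sqrt q\,2^{-rn}=\Theta(\epsilon)$, and \eqref{eq:qQ} gives
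\[
n=\Theta(\log(1/\epsilon)),\quad Q=\Theta(\epsilon^{-1/r}),\quad n^{d-1}2^n=\Theta(H_\epsilon),\quad Q+n^{d-2}2^n=\Theta(N_\epsilon).
\]
Since $V_G$ is nondecreasing,
\begin{equation}\label{eq:scaling}
\tau_G(aN)\le\lceil a\rceil\,\tau_G(N)\qquad(a>0).
\end{equation}
The bounds now follow from Proposition \ref{prop:circuit}.
\end{proof}

\subsection{Optimality}\label{sec:lower}
In the lower bounds, the entire circuit may depend on $f$ in an arbitrary way.

\begin{thm}\label{thm:lower}
Let $\epsilon$ be small and let $G$ be any connected graph. Suppose that for every $f\in\cB$ we are given a circuit $\cU$ on $G$ with $\|f-f_{\cU}\|_p\le\epsilon$. Then:
\begin{enumerate}
\item[(i)] one of the circuits has $\Omega(\epsilon^{-1/r})$ signal gates;
\item[(ii)] one of the circuits has size $\Omega(N_\epsilon)$ and depth $\Omega(\tau_G(N_\epsilon))$;
\item[(iii)] if $d\ge2$, $G$ has degree at most $\Delta$, and all the circuits are Clifford+$T$ circuits, then one of them has depth $\Omega(\tau_G(H_\epsilon))$.
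\end{enumerate}
\end{thm}

\begin{proof}
Gates outside the backward light cone of $o$ cancel in $\cU^\dagger\sigma_Z^{(o)}\cU$, so we may delete them. A circuit of depth at most $D$ then acts within distance $D$ of $o$, and it has at most $DV_G(D)$ gates.

(i) Suppose that every circuit has at most $J$ signal gates. Fix $x_2,\dots,x_d$. By \eqref{eq:signal}, an output is a real trigonometric polynomial of degree at most $J$ in $t_1$. As a function of $x_1$, it vanishes identically or has at most $2J$ zeros. Put $M=8J+8$, fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\ge0$, and let
\[
f(x)=cM^{-r}\sum_{i=0}^{M-1}(-1)^i\psi(Mx_1-i)\prod_{j=2}^d\psi(x_j).
\]
This function lies in $\cB$ for a small constant $c>0$. On at least $M/4$ of the $M/2$ intervals $(2i/M,(2i+2)/M)$, the output does not change sign. Each interval carries a positive and a negative bump of $f$, so $|f-f_{\cU}|\ge|f|$ on one of the two. Integrating gives $\epsilon\ge\|f-f_{\cU}\|_1=\Omega(M^{-r})$, which proves (i).

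For the other parts we need the following fact: if $d\ge2$, every $\epsilon$-net of $\cB$ in $L^p$ has $2^{\Omega(H_\epsilon)}$ elements. To see it, take a smooth partition of unity $\psi_1,\dots,\psi_{2^d}$ on $\T^d$, with each $\psi_i$ compactly supported in a translate of $(0,2\pi)^d$. If $\|F\|_{r,\infty}\le1$, then each $\psi_iF$ becomes an element of $\cO(1)\cdot\cB$ after translation and dilation. An $\epsilon$-net of $\cB$ with $\mathcal N$ elements therefore gives an $\cO(\epsilon)$-net of the periodic ball with at most $\mathcal N^{2^d}$ elements. Proposition \ref{prop:entropy} gives the fact.

(ii) Suppose that every circuit has size at most $S$. If $d=1$, then $S=\Omega(N_\epsilon)$ by (i). Let $d\ge2$. After relabeling, the circuits act on $2S+1$ qubits, including $o$. Replace each gate that is not a signal gate by a nearest point of an $\epsilon/(2S)$-net of the unitary group, which has $(S/\epsilon)^{\cO(1)}$ elements. The output changes by at most $\epsilon$ at every $x$. The new outputs form a $2\epsilon$-net of $\cB$ with at most $(S/\epsilon)^{\cO(S)}$ elements. Hence $S\log(S/\epsilon)=\Omega(H_\epsilon)$, and so
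\[
S=\Omega\big(H_\epsilon/\log(1/\epsilon)\big)=\Omega(N_\epsilon).
\]
Thus some circuit has $\Omega(N_\epsilon)$ gates in its light cone. Its depth $D$ satisfies $DV_G(D)=\Omega(N_\epsilon)$, and \eqref{eq:scaling} gives $D=\Omega(\tau_G(N_\epsilon))$.

(iii) Suppose that all depths are at most $D$. A layer is specified by one of $\cO(1)$ choices at each of the $V_G(D)$ vertices. So there are $2^{\cO(DV_G(D))}$ outputs, and they form an $\epsilon$-net of $\cB$. Hence $DV_G(D)=\Omega(H_\epsilon)$, and we apply \eqref{eq:scaling} again.
\end{proof}

\begin{remark}
For $d\ge2$, the proof of (ii) uses only that there are at most $\epsilon^{-\cO(1)}$ kinds of gates that depend on $x$. No other fixed family of encoding gates of that size can therefore lower the depth or the size. This includes the signal operators of \cite{AY}, which are shifted and dilated along a sparse grid.
\end{remark}

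\begin{cor}\label{cor:examples}
Let $\epsilon$ be small and $w\ge C\log(1/\epsilon)$. The least depth with which circuits on $G$ approximate every $f\in\cB$ within $\epsilon$ in $L^p$ is
\begin{enumerate}
\item[(i)] $\Theta(N_\epsilon/w+\log(1/\epsilon))$ if $G$ is the complete graph on $w$ vertices, or a balanced binary tree on $w$ vertices with root $o$;
\item[(ii)] $\Theta(N_\epsilon/w+N_\epsilon^{1/(k+1)})$ if $G$ is a $k$-dimensional grid with equal sides and $w$ vertices, for fixed $k$.
\end{enumerate}
\end{cor}

\begin{proof}
On the grid, $V_G(D)=\Theta(\min\{w,D^k\})$, so (ii) follows from the two theorems. On the tree, $V_G(D)\ge\min\{w,2^D\}$, and Theorem \ref{thm:upper} gives the upper bound in (i). The complete graph contains this tree. On any graph with $w$ vertices, the light cone at most doubles with each layer, so it has at most $D\min\{w,2^D\}$ gates. By the proof of Theorem \ref{thm:lower}(ii), this number must be $\Omega(N_\epsilon)$. This gives the lower bound in (i).
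\end{proof}

\section{Conclusion}\label{sec:concl}

For fixed $d$, we have replaced the bounds \eqref{eq:AY} by the optimal orders, for every integer smoothness $r\ge2$. One circuit is optimal at the same time in depth, in size and in the number of signal gates. On hardware of bounded degree, the geometry matters only through the growth of the balls around the measured qubit. For $d\ge2$, continuous angles save exactly a factor of order $\log(1/\epsilon)$ in the volume $DV_G(D)$ over Clifford+$T$ gates.

As in \cite{AY}, the results concern the expected value of a measurement, and the repetitions needed to estimate it are not counted. The following questions remain open.
\begin{enumerate}
\item[(i)] \textbf{Very Small Width:} Our lower bounds hold at every width, but our circuits need $C\log(1/\epsilon)$ qubits. Do $\cO(N_\epsilon)$ gates suffice on a bounded number of qubits when the input enters only through $W(x_j)$?
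\item[(ii)] \textbf{Growing Dimension:} Our constants and the threshold $\epsilon_0$ depend on $d$. What is the optimal depth when $d$ grows with $1/\epsilon$?
\item[(iii)] \textbf{Unbounded Degree:} Corollary \ref{cor:examples} covers the complete graph. Which quantity replaces $\tau_G$ for general graphs of large degree?
\item[(iv)] \textbf{Finding the Angles:} We obtain the angles from the Fourier coefficients of an extension of $f$ by randomized rounding. Can training on samples reach the same accuracy with the same layout?
\end{enumerate}

\end{document}
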